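# Sufficient-Decrease Direct Search with a Fixed Minimal Positive Basis Can Take Exponential Time under Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Directional direct search with sufficient decrease is known to have the same $\mathcal O(1/k)$ rate as the gradient method on smooth convex functions, with a constant that depends on the radius of the initial level set. We study its complexity in terms of the initial distance to a minimizer, for a fixed set of poll directions and no search step.

For every positive spanning set of $n+m$ directions in $\mathbb R^n$, with $n/m$ large enough, and every forcing function $\mathcal Ct^p$, $p>1$, we construct a smooth convex function on which reducing the error by a factor $\epsilon\le 1/2$ takes at least $\min\{\epsilon^{-\Omega(n/m)},2^{n/2}\}$ iterations, whatever the polling order. With a minimal positive basis, halving the error thus takes $2^{\Omega(n)}$ iterations. For unit directions with an inverse polynomial cosine measure, the initial error is also inverse polynomial, and the gradient method halves it in polynomial time.

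For $p=2$ we prove an upper bound that requires no assumption on the level sets. Its exponent is governed by the asymmetry of the polling set. For fixed algorithmic parameters and Lipschitz constant, it shows that the order $n/m$ above is sharp and that symmetric sets give polynomial complexity. Yet even coordinate search admits no bound that is polynomial in $n$ and linear in the inverse of the accuracy.

**Keywords:** Derivative-free optimization, direct search, worst case complexity, lower bounds, positive spanning sets, convexity.

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is convex, has a Lipschitz continuous gradient, and attains its minimum. A direct-search method of directional type compares the value of $f$ at the current point with its values at nearby points along the directions of a positive spanning set $D$. It moves when it finds a sufficient decrease and shortens the step otherwise (see [2, 12]). A positive spanning set has at least $n+1$ elements [3]. Those of exactly this size, the minimal positive bases, were brought into pattern search by Lewis and Torczon [14] to save function evaluations. They are the usual alternative to the $2n$ coordinate directions.

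Existing worst case complexity (WCC) bounds suggest that the choice of $D$ matters little. Vicente [18] proved that $\mathcal O(\epsilon^{-2})$ iterations bring the gradient of a smooth function below $\epsilon$. Dodangeh and Vicente [5] improved this to $\mathcal O(\epsilon^{-1})$ under convexity, for both the gradient and the error in function values (see also [13]). These bounds depend polynomially on the cosine measure of $D$. Dodangeh, Vicente, and Zhang [6] showed that the coordinate directions optimize their order in $n$, and a regular simplex loses only one further factor of $n$.

The convex bounds, however, involve the largest distance from the initial level set to the solutions set. The bound for the gradient method involves only the distance from the starting point. The authors of [5] point out this difference and attribute it to the difficulty of controlling the iterates without a gradient. They also give a function for which their radius is infinite. Whether direct search is really as efficient as the gradient method on convex problems therefore depends on whether this radius is an artifact of the analysis.

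We show that it is not, and that the choice of $D$ can separate polynomial from exponential complexity. Our results concern a fixed $D$ and an empty search step.

- With any minimal positive basis, halving the error can take $2^{\Omega(n)}$ iterations. With any set of $n+m$ directions and $n/m$ large enough, a reduction by a factor $\epsilon\le1/2$ can take $\min\{\epsilon^{-\Omega(n/m)},2^{n/2}\}$ iterations (Corollary 5.1). This holds for all forcing functions $\mathcal Ct^p$ with $p>1$. It holds for opportunistic, complete and random polling alike, because the proof allows any successful poll point to be chosen.
- For a quadratic forcing function, direct search minimizes every function in (1) at a rate whose exponent is controlled by the asymmetry of $D$ (Theorem 3.1). Hence, for fixed parameters, the exponent of order $n/m$ is attained. Among sets of unit vectors with inverse polynomial cosine measure, polynomial complexity is achievable exactly when $m$ is at least proportional to $n$ (Corollary 5.2).
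- A large number of directions is not enough. Any positive spanning set of nearly orthogonal directions is slow, and this includes random sets of polynomial size (Corollary 5.3).
- Coordinate search with a quadratic forcing function is polynomial, but its exponent is strictly worse than that of the gradient method (Theorem 5.1).

To our knowledge, no superpolynomial lower bound was previously available for direct search with sufficient decrease on smooth convex functions. The closest results we know are of a different kind. Huang and Zhang [10] show that probabilistic direct search can fail on convex functions when its random polling sets rarely contain a descent direction. Our sets always contain one. For cyclic coordinate descent, Sun and Ye [17] establish a polynomial gap with respect to the randomized method, and Kamri, Hendrickx, and Glineur [11] compare numerically the worst cases under the two notions of radius. Bolte and Pauwels [1] construct smooth convex functions on which the iterates of several descent methods do not converge. The obstruction we find is not a lack of information, since Richtárik and Mahran [16] attain a nearly optimal accelerated rate from comparisons alone, with unrestricted directions.

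Three ingredients come from elsewhere. The upper bound adapts the argument by which DeVore and Temlyakov [4] control the growth of an atomic norm in the pure greedy algorithm. Smoothing a maximum of linear forms is a standard device for lower bounds (see [9]). Lemma 5.1 iterates the maximal volume argument behind Auerbach bases.

The paper is organized as follows. Section 2 states the algorithm and recalls the known bounds. Section 3 contains the upper bound and Section 4 the construction behind the lower bounds. Section 5 applies both to specific families of polling sets, and Section 6 concludes. Norms are Euclidean. We write $\mathcal F^1_\nu(\mathbb R^n)$ for the convex functions whose gradient is Lipschitz continuous with constant $\nu>0$. The symbol $x_*$ denotes a minimizer, $f_*=f(x_*)$, and $\Delta_k=f(x_k)-f_*$.

## 2 Known WCC bounds

Let $f\in\mathcal F^1_\nu(\mathbb R^n)$ and $\|x_0-x_*\|\le R_0$. The gradient method with step size $1/\nu$ satisfies [15, Corollary 2.1.2]

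$$\Delta_k\le \frac{2\nu R_0^2}{k+4}. \tag{2}$$

We will compare it with the following method, which is Algorithm 3.1 of [5] with a fixed polling set and no search step.

**Algorithm 2.1 (Direct search with a fixed polling set)**

**Initialization.** Take a finite positive spanning set $D$, a point $x_0$, and parameters $\alpha_0>0$, $0<\beta_1\le\beta_2<1$, $\gamma\ge1$, $\mathcal C>0$, $p>1$.

**For** $k=0,1,2,\ldots$

1. **Poll step.** If some $d\in D$ satisfies $f(x_k+\alpha_kd)<f(x_k)-\mathcal C\alpha_k^p$, pick any such $d$, let $x_{k+1}=x_k+\alpha_kd$, and call the iteration successful. If there is none, let $x_{k+1}=x_k$ and call it unsuccessful.
2. **Step size update.** Pick $\alpha_{k+1}$ in $[\alpha_k,\gamma\alpha_k]$ after a success, and in $[\beta_1\alpha_k,\beta_2\alpha_k]$ otherwise.

A *run* is any sequence compatible with these rules. All our bounds, upper and lower, hold for every run. The choices left open may thus be random, or even be made with full knowledge of $f$.

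The steepest rate of descent that $D$ offers for a gradient $g$ is

$$\sigma_D(g)=\max_{d\in D}\,(-g^\top d).$$

Let $d_{\max}=\max_{d\in D}\|d\|$ and $r_D=\min_{\|g\|=1}\sigma_D(g)>0$, so that

$$r_D\|g\|\le\sigma_D(g)\le d_{\max}\|g\|. \tag{3}$$

The number $r_D$ is the radius of the largest ball centered at the origin and contained in the convex hull of $D$. For unit directions it equals the cosine measure $\mathrm{cm}(D)$.

For $p=2$, unit directions and fixed parameters, the bound of [5] on the number of iterations needed to reach $\Delta_k\le\epsilon$ has leading term of order $R^2\,\mathrm{cm}(D)^{-2}\epsilon^{-1}$. Here $R$, which is assumed finite, is the supremum of the distance to the solutions set over $\{x:f(x)\le f(x_0)\}$. This radius cannot be bounded in terms of $n$, $\nu$ and $R_0$. We ask what remains true when only $R_0$ is controlled.

## 3 WCC of direct search without assumptions on the level sets

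The natural way to measure distances for Algorithm 2.1 is the gauge

$$|x|_D=\min\Big\{\sum_{d\in D}\lambda_d:\ x=\sum_{d\in D}\lambda_dd,\ \lambda_d\ge0\Big\}.$$

It is subadditive and positively homogeneous, and it satisfies $|x|_D\le\|x\|/r_D$ and $-g^\top x\le\sigma_D(g)|x|_D$. Define the *asymmetry* of $D$ by

$$s_D=\max_{d\in D}|-d|_D .$$

This is the largest number of steps needed to undo one step, and it is the Minkowski asymmetry of the convex hull of $D$ about the origin [8]. One has $s_D=1$ when $D=-D$, and $s_D\le d_{\max}/r_D$ in general.

**Assumption 3.1** *Algorithm 2.1 is run with $p=2$ on $f\in\mathcal F^1_\nu(\mathbb R^n)$, where $f$ has a minimizer $x_*$ with $\|x_0-x_*\|\le R_0$, and $\Delta_0>0$.*

The following constants will be used throughout this section:

$$\Lambda=\mathcal C+\frac{\nu d_{\max}^2}{2},\qquad c_D=\frac{s_D\Lambda}{\beta_1\mathcal C},\qquad \varrho_0=\max\Big\{\frac{R_0}{r_D},\frac{\Delta_0}{\Lambda\alpha_0}\Big\},$$

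$$\underline\alpha=\frac{\beta_1\Delta_0}{\Lambda\varrho_0},\qquad K=\frac{\Delta_0}{\mathcal C\underline\alpha^2}=\frac{\Lambda^2\varrho_0^2}{\mathcal C\beta_1^2\Delta_0}.$$

Note that $\underline\alpha\le\alpha_0$. Also $K\ge1$, because $\Lambda^2\ge2\mathcal C\nu d_{\max}^2$ and $\Delta_0\le\nu R_0^2/2$.

We first bound the step size from below in terms of the relative error $u_k=\Delta_k/\Delta_0$.

**Lemma 3.1** *Let Assumption 3.1 hold. Every unsuccessful iteration satisfies $\sigma_D(\nabla f(x_k))\le\Lambda\alpha_k$, and every iteration satisfies*

$$\alpha_k\ge\underline\alpha\,u_k^{1+c_D}. \tag{4}$$

**Proof.** At an unsuccessful iteration, for all $d\in D$,

$$-\mathcal C\alpha_k^2\le f(x_k+\alpha_kd)-f(x_k)\le\alpha_k\nabla f(x_k)^\top d+\tfrac12\nu d_{\max}^2\alpha_k^2.$$

This gives the first assertion, which is classical [12].

Let $\varrho_{k+1}=\varrho_k+s_D\alpha_k$ after a success and $\varrho_{k+1}=\varrho_k$ otherwise. By subadditivity, $|x_*-x_k|_D\le\varrho_k$ for all $k$. At an unsuccessful iteration $i$, convexity then yields

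$$\Delta_i\le-\nabla f(x_i)^\top(x_*-x_i)\le\Lambda\alpha_i\varrho_i.$$

The ratio $\Delta_k/\varrho_k$ is nonincreasing. Going back from $k$ to the last unsuccessful iteration before it, or to $\alpha_0\ge\Delta_0/(\Lambda\varrho_0)$ if there is none, we obtain

$$\alpha_k\ge\frac{\beta_1\Delta_k}{\Lambda\varrho_k}. \tag{5}$$

Suppose that iteration $k$ is successful and $\Delta_{k+1}>0$. Then $\alpha_k\le(\Delta_k-\Delta_{k+1})/(\mathcal C\alpha_k)$, and (5) gives

$$\frac{\varrho_{k+1}}{\varrho_k}\le1+c_D\Big(1-\frac{\Delta_{k+1}}{\Delta_k}\Big)\le\Big(\frac{\Delta_k}{\Delta_{k+1}}\Big)^{c_D}.$$

Hence $\varrho_k\le\varrho_0u_k^{-c_D}$ whenever $u_k>0$. Substituting in (5) proves (4), which is trivial when $u_k=0$. □

**Theorem 3.1** *Let Assumption 3.1 hold and let $\epsilon\in(0,1)$. Every run reaches $\Delta_k\le\epsilon\Delta_0$ within*

$$\mathcal O\big(K\epsilon^{-1-2c_D}+\ln(\alpha_0/\underline\alpha)\big) \tag{6}$$

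*iterations. It reaches $\|\nabla f(x_k)\|\le\epsilon\Delta_0/(r_D\varrho_0)$ within*

$$\mathcal O\big(K\epsilon^{-2+1/(1+c_D)}+\ln(\alpha_0/\underline\alpha)\big) \tag{7}$$

*iterations. The constants in $\mathcal O(\cdot)$ depend only on $\gamma$ and $\beta_2$.*

**Proof.** Write $c=c_D$. By (4), a successful iteration gives $u_k-u_{k+1}\ge u_k^{2+2c}/K$. By convexity of $u\mapsto u^{-1-2c}$, it increases $u_k^{-1-2c}$ by at least $1/K$. So at most $1+K\epsilon^{-1-2c}$ successful iterations have $u_k>\epsilon$.

If $u_k>\epsilon$, and $S$ successes and $U$ failures precede iteration $k$, then

$$\underline\alpha\,\epsilon^{1+c}\le\alpha_k\le\alpha_0\gamma^S\beta_2^U.$$

Therefore $U\ln(1/\beta_2)\le S\ln\gamma+\ln(\alpha_0/\underline\alpha)+(1+c)\ln(1/\epsilon)$, and (6) follows.

As long as the gradient has stayed above the stated threshold, (3) and Lemma 3.1 show that unsuccessful iterations have $\alpha_i\ge\epsilon\Delta_0/(\Lambda\varrho_0)$. All step sizes are then at least $\epsilon\underline\alpha$, and each success decreases $u_k$ by at least $\epsilon^2/K$. Put $\bar u=\epsilon^{1/(1+c)}$. At most $1+K\bar u^{-1-2c}$ successes have $u_k>\bar u$, and at most $K\bar u\epsilon^{-2}$ have $u_k\le\bar u$. Both $\bar u^{-1-2c}$ and $\bar u\epsilon^{-2}$ equal $\epsilon^{-2+1/(1+c)}$. Failures are counted as before, using $\alpha_k\ge\epsilon\underline\alpha$. □

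No assumption on the level sets has been used. The price is that $s_D$ appears in the exponent, and we show next that this cannot be avoided.

## 4 Lower WCC bounds

The idea is to lead the method down a staircase whose $j$-th flight follows a direction $d_j\in D$. The flights become geometrically longer and flatter. On flight $j$, the function would decrease fast along $-d_{j-1}$, which leads back toward the minimizer. But $D$ can only imitate that move at a rate too small to pass the sufficient decrease test.

Throughout this section and the next,

$$\theta=\beta_1^{p-1}\in(0,1),\qquad b=3/\theta>3 .$$

### 4.1 The objective function

Let $N\ge2$. Take $d_0,\ldots,d_N\in D$ and $a_0,\ldots,a_N\in\mathbb R^n$ such that

$$a_i^\top d_i=1,\qquad a_i^\top d_j=0\ \ (i\ne j),\qquad |a_i^\top d|\le1\ \ (d\in D). \tag{8}$$

Given $\lambda\in\{0,1\}$, $P>0$ and $\eta>0$, put $\eta_j=\eta b^{1-j}$ for $j\ge1$. Define the linear forms

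$$t_j(x)=a_j^\top x,\qquad T_0=t_0,\qquad T_j=\lambda T_{j-1}+t_j,$$

$$\ell_j=P\eta_jT_{j-1}-\eta_jt_j-2\sum_{l=j+1}^N\eta_lt_l,\qquad j=1,\ldots,N.$$

The gradient $g_j$ of $\ell_j$ satisfies

$$g_j^\top d_l\ge0\ \ (l<j),\qquad g_j^\top d_j=-\eta_j,\qquad g_j^\top d_l=-2\eta_l\ \ (l>j). \tag{9}$$

Let

$$\omega=b+P,\qquad \pi=\min\{P,1\},\qquad B=\frac{b(\lambda+P)}{\omega}.$$

Then $B<b$ and $B-\lambda=P(b-\lambda)/\omega\ge\pi/3$. A direct computation gives, for $1\le j\le N-1$,

$$\ell_{j+1}-\ell_j=\omega\eta_{j+1}\varphi_j,\qquad\text{where}\quad\varphi_j=T_j-BT_{j-1}+\frac{t_{j+1}}{\omega}. \tag{10}$$

The requirements on $D$ are gathered in the next assumption, which does not depend on the value of $\eta$.

**Assumption 4.1** *Conditions (8) hold, $B\ge1$, and*

$$g_j^\top d\ge-\theta\eta_{j+1}\quad\text{for all } j=1,\ldots,N\text{ and all }d\in D\setminus\{d_0,\ldots,d_N\}. \tag{11}$$

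Together, (9) and (11) imply $\sigma_D(g_j)=\eta_j$.

Fix $\nu>0$ and $R_0>0$. After a translation we may suppose that $x_0=Ld_0$, where $L=R_0/\|d_0\|$. Set

$$\delta=\frac{\pi L}{100\,\omega^3N^2},\qquad \xi=2\omega N\delta=\frac{\pi L}{50\,\omega^2N},$$

$$\eta=\min\Big\{\mathcal C\alpha_0^{p-1},\ \mathcal C(\delta/2)^{p-1},\ \nu r_D^2\delta/2\Big\}. \tag{12}$$

For $1\le j\le N-1$, let $\mathcal S_j$ be the set of points $x=\sum_{l=0}^{j+1}t_ld_l$, with all $t_l\ge0$, such that

$$|T_i-B^iL|\le2i\xi B^i\ \ (0\le i<j),\qquad \varphi_i>\xi\ \ (1\le i<j), \tag{13}$$

and such that one of the following holds:

- (I) $\varphi_j<-\xi$ and $t_{j+1}=0$;
- (II) $T_j-BT_{j-1}\ge-\xi$ and $\varphi_j\le\xi$.

Points of type (I) lie on flight $j$, and points of type (II) lie at the turn into flight $j+1$. The two types are exclusive, and the sets $\mathcal S_j$ are pairwise disjoint. In both cases,

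$$T_j\le BT_{j-1}+\xi,\qquad t_{j+1}\le2\omega\xi, \tag{14}$$

so each $\mathcal S_j$ is bounded. Since $2N\xi\le L/100$ and $4\omega\xi\le\pi L/37$, the first condition in (13) implies

$$T_i\ge0.99B^iL,\qquad (B-\lambda)T_i-4\omega\xi\ge\tfrac14\pi B^iL. \tag{15}$$

In particular $\varphi_1(x_0)=-(B-\lambda)L<-\xi$, and $x_0$ is a point of $\mathcal S_1$ of type (I).

Let $Y$ be the bounded set of points within distance $\delta d_{\max}+\eta/(\nu r_D)$ of $\bigcup_j\mathcal S_j$. Choose $\varsigma>0$ so small that $\varsigma d_{\max}\le\eta$ and $\varsigma\|y\|<0.9P\eta Lb^{-N}$ on $Y$. The objective function is the Moreau envelope

$$f(x)=\min_{y}\Big\{F(y)+\frac\nu2\|y-x\|^2\Big\},\qquad F(y)=\max\{\varsigma\|y\|,\ell_1(y),\ldots,\ell_N(y)\}. \tag{16}$$

If $y(x)$ denotes the minimizer in (16), standard properties of the envelope give $f\in\mathcal F^1_\nu(\mathbb R^n)$ and

$$\nabla f(x)=\nu(x-y(x))\in\partial F(y(x)),\qquad F(y(x))\le f(x)\le F(x).$$

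Since $F(0)=0$ and $F\ge\varsigma\|\cdot\|$, the function $f$ has bounded level sets and the unique minimizer $x_*=0$. Thus $f_*=0$ and $\|x_0-x_*\|=R_0$. Moreover,

$$\Delta_0\le F(x_0)=P\eta L,\qquad \sigma_D(\nabla f(x))\le\eta\quad\text{for all }x\in\mathbb R^n. \tag{17}$$

The following lemma identifies the gradients that a short poll step can meet.

**Lemma 4.1** *Let Assumption 4.1 hold. Let $x\in\mathcal S_j$ and $z=x+\alpha d$, with $d\in D$ and $0\le\alpha\le\delta/2$. If $x$ is of type (I), then $\nabla f(z)=g_j$. If it is of type (II), then $\nabla f(z)$ is a convex combination of $g_j$ and $g_{j+1}$. In both cases,*

$$f(z)\ge0.9\,P\eta L\,(B/b)^j,\qquad |\varphi_j(z)-\varphi_j(x)|\le\xi .$$

**Proof.** Let $y=y(z)$. By (3), (8) and (17), we have $\|a_l\|\le1/r_D$ and $\|y-z\|\le\eta/(\nu r_D)$. Hence $y\in Y$, and by (12),

$$|t_l(y)-t_l(x)|\le\frac\delta2+\frac{\eta}{\nu r_D^2}\le\delta\qquad\text{for all }l.$$

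It follows that $|T_i(y)-T_i(x)|\le N\delta$ for $i\le N-1$, and so

$$|\varphi_i(y)-\varphi_i(x)|\le(2+B)N\delta\le\xi,\qquad|\ell_i(y)-\ell_i(x)|\le\eta_i(PN+2)\delta\le\eta_i\xi. \tag{18}$$

The same estimates hold with $z$ in place of $y$.

We now determine which terms attain the maximum $F(y)$. For $i<j$, (13) and (18) give $\varphi_i(y)>0$. Then $\ell_i(y)<\ell_{i+1}(y)$ by (10), and $\ell_i$ is not active. If $x$ is of type (I), then $\varphi_j(y)<0$, and $\ell_{j+1}$ is not active either.

Put $h=BT_{j-1}(x)$. By (15), $h\ge0.99B^jL$, and therefore $\omega^2\xi\le Ph/49$. At the point $x$, (14) gives

$$PT_{j-1}-t_j=(1+P/b)h-T_j\ge Ph/b-\xi.$$

Using (14), (18) and $\omega\ge3$,

$$\ell_j(y)\ge\eta_{j+1}(Ph-2b\xi-4\omega\xi)\ge0.95\,\eta_{j+1}Ph\ge0.9\,P\eta L\,(B/b)^j .$$

This proves the bound on $f(z)\ge F(y)$. It also shows that $\varsigma\|y\|$ is not active.

Finally, let $i\ge j+2$. Then $\ell_i(x)=P\eta_iT_{i-1}(x)$ and $0\le T_{i-1}(x)\le h+\xi+2\omega\xi$. Hence

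$$\ell_i(y)\le\tfrac13\eta_{j+1}(Ph+5\omega^2\xi)\le0.4\,\eta_{j+1}Ph<\ell_j(y).$$

Only $\ell_j$, and $\ell_{j+1}$ in case (II), can thus be active at $y$. The conclusion follows from $\nabla f(z)\in\partial F(y)$. □

### 4.2 Behavior of the algorithm

We say that iteration $k$ belongs to *stage* $j$ if $x_k\in\mathcal S_j$.

**Lemma 4.2** *Let Assumption 4.1 hold and let $f$ be given by (16). Every run of Algorithm 2.1 starts in stage 1, and for $j\le N-2$ it can leave stage $j$ only by entering stage $j+1$. Each stage $j\le N-1$ that is reached contains at least*

$$b^3\big(Bb^{1/(p-1)}\big)^{j-1} \tag{19}$$

*consecutive iterations. Throughout stage $j$,*

$$\Delta_k\ge0.9\,(B/b)^j\Delta_0,\qquad\|\nabla f(x_k)\|\ge\frac{\eta\, b^{-j}}{d_{\max}}. \tag{20}$$

**Proof.** Let $\tau_k=\mathcal C\alpha_k^{p-1}$. A direction $d$ is successful exactly when the mean of $\nabla f^\top d$ over the segment from $x_k$ to $x_k+\alpha_kd$ is less than $-\tau_k$. The update rule gives $\tau_{k+1}\ge\tau_k$ after a success, and $\tau_{k+1}\ge\theta\tau_k$ after a failure. We prove by induction that the iterates move through the stages as claimed and that, in stage $j$,

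$$\tau_k\ge\theta\eta_j\ \text{ at points of type (I)},\qquad\tau_k\ge\theta\eta_{j+1}\ \text{ at points of type (II)}. \tag{21}$$

This holds for $k=0$ by (12).

If $\tau_k\ge\eta$, the iteration is unsuccessful by (17), and $\tau_{k+1}\ge\theta\eta$ preserves (21). Suppose from now on that $\tau_k<\eta$. Then $\alpha_k<\delta/2$ by (12), and Lemma 4.1 applies along every poll segment.

*Type (I).* The gradient equals $g_j$ on all poll segments. By (9), (11) and $2/b<\theta$, every $d\ne d_j$ has $g_j^\top d\ge-\theta\eta_j\ge-\tau_k$. So only $d_j$ can succeed. If it fails, then $\tau_k\ge\eta_j$ and (21) is preserved.

If it succeeds, only $t_j$ changes, and it increases. This preserves (13) and leaves $t_{j+1}=0$. It raises $\varphi_j$ by at most $\xi$, to a value that is still negative. The new point is therefore in $\mathcal S_j$, of type (I) or (II), and (21) holds.

*Type (II).* On all poll segments the gradient is a convex combination of $g_j$ and $g_{j+1}$. By (9) and (11), every $d\notin\{d_j,d_{j+1}\}$ has slope at least $-\theta\eta_{j+1}\ge-\tau_k$ and cannot succeed. The slope along $d_{j+1}$ is at most $-\eta_{j+1}$. A failure thus implies $\tau_k\ge\eta_{j+1}$, and (21) is preserved.

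A success increases $t_j$ or $t_{j+1}$. This preserves (13) and the inequality $T_j-BT_{j-1}\ge-\xi$. The new point is again of type (II), unless $\varphi_j$ now lies in $(\xi,2\xi]$. In that case stage $j$ ends, and

$$-\xi\le T_j-BT_{j-1}\le2\xi,\qquad t_{j+1}\le3\omega\xi. \tag{22}$$

Since $B\ge1$, the first of these relations extends (13), and hence (15), to $i=j$. If $j\le N-2$, we then have

$$\varphi_{j+1}=t_{j+1}-(B-\lambda)T_j\le3\omega\xi-(B-\lambda)T_j<-\xi .$$

The new point is in $\mathcal S_{j+1}$, of type (I), and (21) still holds. This completes the induction.

Next we count iterations. There is nothing to prove if stage $j$ never ends. Otherwise, by (22), the coordinate $t_j$ is at most $3\omega\xi$ when the stage begins and at least $(B-\lambda)T_{j-1}-\xi$ when it ends. By (15), it grows by at least $\pi B^{j-1}L/4$.

All slopes met by successful steps in stage $j$ are at least $-\eta_j$. Such a step therefore has $\tau_k<\eta_j$, and so

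$$\alpha_k<\frac\delta2\,b^{-(j-1)/(p-1)}.$$

The number of these steps is at least $\frac{\pi L}{2\delta}\big(Bb^{1/(p-1)}\big)^{j-1}$. Since $\pi L/(2\delta)=50\omega^3N^2\ge b^3$, we obtain (19).

The first inequality in (20) follows from Lemma 4.1 and (17). The second follows from (3), since $\nabla f(x_k)^\top d_{j+1}\le-\eta_{j+1}$ in stage $j$. □

### 4.3 WCC bounds

We apply the construction to directions that the rest of $D$ can hardly undo.

**Definition 4.1** *Let $q\ge1$. Directions $d_0,\ldots,d_N\in D$ are $q$-isolated if there are vectors $a_0,\ldots,a_N$ that satisfy (8) and $|a_i^\top d|\le1/q$ for all $i$ and all $d\in D\setminus\{d_0,\ldots,d_N\}$.*

**Theorem 4.1** *Suppose that $D$ contains $N+1\ge3$ directions that are $q$-isolated, with $q\ge24\,\theta^{-3}$. For any $\nu,R_0>0$ there is a function $f\in\mathcal F^1_\nu(\mathbb R^n)$, with bounded level sets and a unique minimizer at distance $R_0$ from $x_0$, for which every run of Algorithm 2.1 has the following properties.*

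*(a) For all $\epsilon\in(0,1/2]$, reaching $\Delta_k\le\epsilon\Delta_0$ takes at least*

$$\min\big\{\epsilon^{-\theta^3q/35},\,2^N\big\}$$

*iterations.*

*(b) If $p=2$ and $3^{1-N}\le\epsilon<\theta/3$, reaching $\|\nabla f(x_k)\|\le\epsilon\eta/d_{\max}$ takes at least*

$$\frac\theta3\,\epsilon^{-2+12/(\theta^3q)}$$

*iterations.*

*Here $\eta$ is given by (12) for some $\delta\ge R_0/(100\,q^3N^2d_{\max})$, and $\Delta_0\ge\eta R_0/d_{\max}$.*

**Proof.** Take $\lambda=0$ and $P=\theta^2q/4\ge6$, and put $\chi=b/P=12/(\theta^3q)\le1/2$. Then $B=b/(1+\chi)\ge2$. For $d\notin\{d_0,\ldots,d_N\}$,

$$|g_j^\top d|\le\frac{\eta_j}{q}\Big(P+1+\frac2{b-1}\Big)\le\frac{4P\eta_j}{3q}=\theta\eta_{j+1},$$

so Assumption 4.1 holds. Let $f$ be given by (16). The bound on $\delta$ follows from $\pi=1$ and $\omega\le q$. The bound on $\Delta_0$ follows from Lemma 4.1 at $z=x_0$.

(a) Let

$$j=\min\Big\{N-1,\ \max\big\{1,\lfloor\ln(1/\epsilon)/(2\chi)\rfloor\big\}\Big\}.$$

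Then $(B/b)^j=(1+\chi)^{-j}\ge\min\{2/3,\sqrt\epsilon\}$. By (20), $\Delta_k>\epsilon\Delta_0$ in stages $1,\ldots,j$. By (19), these stages last at least $27\cdot2^{j-1}\ge2^{j+1}$ iterations. It remains to note that

$$2^{j+1}\ge\min\{2^N,\epsilon^{-\ln2/(2\chi)}\},\qquad \frac{\ln2}{2\chi}\ge\frac{\theta^3q}{35}.$$

(b) Let $j$ be the largest integer with $b^{-j}>\epsilon$. Then $1\le j\le N-1$ and $b^{j+1}\ge1/\epsilon$. By (20), the gradient exceeds the threshold in stages $1,\ldots,j$. Since $b^\chi\ge1+\chi$, we have $B\ge b^{1-\chi}$. The quantity (19) is then at least

$$b^3\,b^{(2-\chi)(j-1)}\ge b^{-1}\epsilon^{-(2-\chi)}.\qquad\square$$

The function in Theorem 4.1 satisfies all the hypotheses of [5]. There is no conflict with the bounds proved there, because the iterates travel far from the minimizer and the radius $R$ is exponentially large. Indeed, in stage $j$ one has $\|\nabla f(x_k)\|\le\eta_j/r_D$, so convexity and Lemma 4.1 give

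$$\|x_k-x_*\|\ge\frac{\Delta_k}{\|\nabla f(x_k)\|}\ge0.9\,\frac Pb\,r_DL\,B^j .$$

## 5 WCC and the choice of the polling set

### 5.1 Sets of $n+m$ directions

A positive spanning set with few elements always contains many isolated directions.

**Lemma 5.1** *Let $D$ be a positive spanning set with $n+m$ elements, where $n\ge2m$, and let $q=\lfloor n/(2m)\rfloor$. Then $D$ contains $\lceil n/2\rceil+1$ directions that are $q$-isolated.*

**Proof.** Regard $D$ as an $n\times(n+m)$ matrix of rank $n$. Let $Z$ be an $m\times(n+m)$ matrix whose rows form a basis of the null space of $D$. The range of $D^\top$ is then the null space of $Z$. Denote the columns of $Z$ by $z_i$.

We select disjoint index sets $O_1,\ldots,O_q$ in turn. At round $l$, consider the columns not yet selected. Among them choose a basis of their span with the largest volume, and let $O_l$ be its index set, which is empty if the span is $\{0\}$. The set $I$ of indices that are never selected has at least $n+m-qm\ge n/2+1$ elements.

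By Cramer's rule and maximality of the volume, for each $i\in I$ and each $l$,

$$z_i=\sum_{o\in O_l}w_{io}z_o\qquad\text{with }|w_{io}|\le1.$$

Consequently the vector

$$e_i-\frac1q\sum_{l=1}^q\sum_{o\in O_l}w_{io}e_o$$

lies in the null space of $Z$, and so it equals $D^\top a_i$ for some $a_i$. Its entries are $1$ at $i$, zero elsewhere in $I$, and at most $1/q$ in absolute value outside $I$. Any $\lceil n/2\rceil+1$ directions indexed by $I$ are therefore $q$-isolated. □

**Corollary 5.1** *Let $D$ be any positive spanning set with $n+m$ elements, where $n/m\ge50\,\theta^{-3}$. For any $\nu,R_0>0$ there is $f\in\mathcal F^1_\nu(\mathbb R^n)$, with bounded level sets and a unique minimizer at distance $R_0$ from $x_0$, such that for all $\epsilon\in(0,1/2]$ every run needs at least*

$$\min\big\{\epsilon^{-\theta^3n/(75m)},\,2^{n/2}\big\} \tag{23}$$

*iterations to reach $\Delta_k\le\epsilon\Delta_0$. In particular, with any minimal positive basis and $n\ge50\,\theta^{-3}$, halving the error takes at least $2^{\theta^3n/75}$ iterations.*

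*If $p=2$, Theorem 4.1(b) holds for the same $f$, with $N=\lceil n/2\rceil$ and with the bound $\frac\theta3\epsilon^{-2+25m/(\theta^3n)}$.*

*For fixed $\nu$, $R_0$ and algorithmic parameters, $1/\eta$ and $1/\Delta_0$ are bounded by a polynomial in $n$, $d_{\max}$ and $1/r_D$.*

**Proof.** The integer $q$ of Lemma 5.1 satisfies $24\,\theta^{-3}\le q\le n$ and $q\ge0.48\,n/m$. Apply Theorem 4.1. □

For instance, take the regular simplex, for which $r_D=1/n$, or the basis $\{e_1,\ldots,e_n,-\sum_ie_i\}$. In both cases $1/\Delta_0$ is polynomially bounded. By (2), the gradient method halves the error on the same function in polynomially many iterations. When $p=2$, Theorem 3.1 shows that direct search does so too, once $D$ is replaced by $D\cup(-D)$.

The dependence on $n/m$ in (23) has the right order. Given $1\le m\le n$, split $\mathbb R^n$ into $m$ orthogonal subspaces of dimensions $n_i\le\lceil n/m\rceil$. In each of them take the $n_i+1$ unit vertices of a regular simplex centered at the origin. Call the union $D_{n,m}$. It has $n+m$ elements, and $D_{n,n}$ can be taken to be $D_\oplus=\{\pm e_1,\ldots,\pm e_n\}$.

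The vertices of each simplex sum to zero, so $s_{D_{n,m}}\le\lceil n/m\rceil$. The $i$-th simplex has inradius $1/n_i$. Writing $g^{(i)}$ for the components of $g$, we get

$$\sigma_{D_{n,m}}(g)\ge\max_i\frac{\|g^{(i)}\|}{n_i}\ge\frac{\|g\|}n,$$

and thus $r_{D_{n,m}}\ge1/n$.

**Corollary 5.2** *Let $p=2$, and fix $\nu$, $R_0$ and the algorithmic parameters. Consider the functions $f\in\mathcal F^1_\nu(\mathbb R^n)$ that have a minimizer within distance $R_0$ of $x_0$.*

*(a) With $D=D_{n,m}$, the bounds (6) and (7) hold with $K=\mathcal O(n^2/\Delta_0)$ and*

$$c_D\le\frac1{\beta_1}\Big(1+\frac{\nu}{2\mathcal C}\Big)\Big\lceil\frac nm\Big\rceil .$$

*(b) Let $1\le m_n\le n$. The following two statements are equivalent.*

- *There are positive spanning sets of $n+m_n$ unit vectors in $\mathbb R^n$, with inverse polynomial cosine measure, for which every run on each such $f$ reaches $\Delta_k\le\epsilon$ within a number of iterations polynomial in $n$ and $1/\epsilon$.*
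- *One has $\liminf_n m_n/n>0$.*

**Proof.** Part (a) is Theorem 3.1, since $\Delta_0\le\nu R_0^2/2$ gives $\varrho_0=\mathcal O(n)$.

If $\liminf m_n/n>0$, then $c_D$ is bounded for $D=D_{n,m_n}$. For $\epsilon<\Delta_0$, the bound (6) with relative tolerance $\epsilon/\Delta_0$ is then polynomial in $n$ and $1/\epsilon$.

Conversely, suppose that $m_n/n\to0$ along a subsequence. Apply Corollary 5.1 with relative tolerance $1/n$. The absolute tolerance $\Delta_0/n$ is at least inverse polynomial in $n$, whereas (23) grows faster than every polynomial. □

For $e^{-25m}\le\epsilon\le1/2$, the minimum in (23) is its first term. In that range, and for $n/m$ large enough, the best exponent of $1/\epsilon$ obtainable with $n+m$ directions is therefore of order $n/m$, apart from the prefactors in (6).

For the norm of the gradient, the exponents in Corollaries 5.1 and 5.2 both have the form $2-\Theta(m/n)$. Thus, when $m\ll n$ and $\epsilon$ lies in the range of Theorem 4.1(b), convexity gives almost no improvement over the exponent 2 proved in [18] for non-convex functions.

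### 5.2 Nearly orthogonal directions

Adding directions does not help if none of them is close to being parallel or opposite to another.

**Corollary 5.3** *Let $D$ be a positive spanning set of unit vectors with $|d^\top d'|\le\mu$ for all distinct $d,d'\in D$, where $0<\mu\le\theta^3/48$. For any $\nu,R_0>0$ there is a function as in Theorem 4.1 on which every run needs at least $2^{\theta^3/(70\mu)}$ iterations to halve the error.*

**Proof.** Let $q=1/(2\mu)$ and $N=\lfloor q\rfloor$. The Gram matrix $G$ of at most $N+1$ elements of $D$ has unit diagonal and absolute off-diagonal row sums at most $1/2$. It is thus invertible, with $\|G^{-1}\|_\infty\le2$. Since $D$ is linearly dependent, it has more than $N+1$ elements.

Take any $d_0,\ldots,d_N\in D$ and let $a_i=\sum_j(G^{-1})_{ij}d_j$. Then (8) holds, and $|a_i^\top d|\le2\mu=1/q$ for all other $d\in D$. Apply Theorem 4.1(a) with $\epsilon=1/2$. □

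Suppose that $M$ directions are drawn independently and uniformly from the unit sphere, and are then kept fixed. The spherical cap bound $\Pr(|d^\top d'|>t)\le2e^{-nt^2/2}$ shows that $\mu=\sqrt{6\ln M/n}$ is admissible with probability at least $1-1/M$. Let $M$ be polynomial in $n$, with $n$ large. On this event, whenever the directions span positively, halving the error can take $2^{\Omega(\sqrt{n/\ln n})}$ iterations. The function here depends on the set drawn. Methods that draw new directions at each iteration, such as those of [7], are not covered.

### 5.3 Coordinate search

For $D_\oplus$ one has $s_D=1$, so the exponent in (6) does not depend on $n$. It cannot, however, be lowered to the exponent 1 of the gradient method.

**Theorem 5.1** *Let $D=D_\oplus$, $p=2$ and $n\ge3$. There is a constant $\kappa>1$, depending only on $\beta_1$, with the following property. For any $\nu,R_0>0$ there is $f\in\mathcal F^1_\nu(\mathbb R^n)$, with bounded level sets and a unique minimizer at distance $R_0$ from $x_0$, on which every run needs at least $\epsilon^{-\kappa}$ iterations to reach $\Delta_k\le\epsilon\Delta_0$, whenever $2^{1-n}\le\epsilon\le\beta_1/4$. For fixed $\nu$, $R_0$ and algorithmic parameters, $1/\Delta_0=\mathcal O(n^3)$.*

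**Proof.** Here $\theta=\beta_1$. Take $N=n-1$, $d_j=a_j=e_{j+1}$, $\lambda=1$ and $P=\theta^2/3$. Then $1<B\le4/3$. The remaining directions are the $-d_l$, and

$$g_j^\top(-d_l)\ge-P\eta_j=-\theta\eta_{j+1}.$$

So Assumption 4.1 holds. Let $f$ be given by (16), and set

$$\kappa=\frac{\ln(bB)}{\ln(b/B)}.$$

Then $1<\kappa\le2$, since $1<B^3\le b$.

Let $j$ be the largest integer with $0.9(B/b)^j>\epsilon$. Because $\theta/3<B/b<1/2$, the range of $\epsilon$ ensures that $1\le j\le N-1$. By Lemma 4.2, the tolerance is not reached in fewer than

$$b^3(bB)^{j-1}=\frac b{B^2}\Big(\frac bB\Big)^{\kappa(j+1)}\ge\frac{27}{16}\Big(\frac{0.9}\epsilon\Big)^\kappa\ge\epsilon^{-\kappa}$$

iterations.

Finally, $1/\delta=\mathcal O(n^2)$ and $r_D^2=1/n$. Hence (12) gives $1/\eta=\mathcal O(n^3)$, and Lemma 4.1 gives $\Delta_0\ge0.9P\eta R_0B/b$. □

Take $\epsilon=2^{1-n}$ and let $n$ grow. The inverse of the absolute tolerance is $\mathcal O(n^32^n)$, while the number of iterations is at least $2^{\kappa(n-1)}$. So, for fixed $\nu$ and $R_0$, coordinate search has no WCC bound that is polynomial in $n$ and linear in the inverse of the absolute tolerance.

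## 6 Conclusions

The level set radius in the convex WCC bounds of [5] reflects a real feature of direct search. When only the initial distance to a minimizer is controlled, the asymmetry of the polling set enters the exponent. With a fixed minimal positive basis the method can need exponentially many iterations to halve the error, and no polling order prevents this. With a symmetric set and a quadratic forcing function the complexity is polynomial, although for coordinate search it is still worse than that of the gradient method. For a quadratic forcing function and $n+m$ directions, the exponent is of order $n/m$ in the range described in Section 5.1.

The lower bounds assume a fixed polling set, an empty search step and a forcing function $\mathcal Ct^p$. They do not cover simple decrease or polling sets that change along the run. They apply to accuracies that are at most exponentially small in $n$, and they say nothing about the limit $\epsilon\to0$ in a fixed dimension. Their constants have not been optimized, so they give little information for small $n$. The upper bound requires $p=2$, and its exponent grows with $\nu/\mathcal C$. We have not determined the exact exponent for any particular set.
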